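# On the Steering of Densities by a Bounded Number of Time Varying Switching Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hybrid systems whose switching manifolds are design variables and must serve all initial states at once. The state space is a closed connected Riemannian manifold of dimension $n\ge2$ and the state does not jump. The switched system is assumed to be controllable and to satisfy the strong accessibility rank condition. Let $T_*$ be the infimum of the times $T$ such that every state can be steered to every state in time exactly $T$.

We prove that for each $T>T_*$ one finite sequence of modes carries any smooth positive probability density exactly onto any other in time $T$. All switchings are autonomous and occur on smooth, disjoint, transversally crossed, time varying manifolds. The manifolds depend on the densities, but their number does not. The statement fails for $T<T_*$. If the point to point value function is continuous, the sequence can be chosen so that the expected cost is within a prescribed $\epsilon$ of the Kantorovich lower bound, uniformly in the densities.

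The manifolds are obtained by prescribing the discontinuities of the Hamiltonian so that the resulting Monge–Ampère equation satisfies a strong form of the Ma–Trudinger–Wang condition. At least $n$ switchings are needed to serve all densities. Two suffice near a nominal density if their variations satisfy Hörmander's condition.

**Key words.** Hybrid Minimum Principle, switching manifolds, Liouville equation, optimal transport.

## 1. Introduction

The Hybrid Minimum Principle (HMP) gives necessary conditions for a trajectory that switches on given manifolds [21, 24]. In [25], Taringoo and Caines allow the manifolds and the jumps to vary in time, and they compute the resulting discontinuity of the Hamiltonian. One use of such formulas is to choose the manifolds. This has been done by optimizing finitely many manifold parameters [5, 26].

For one initial state, freely chosen time varying manifolds present no difficulty, because the slices $\{t=t_j\}$ reproduce any switching schedule. The problem begins when the same manifolds must serve every initial state. Then each manifold has to be crossed transversally by both adjacent vector fields, at all of its points. We ask how much such a feedback can achieve, and how many manifolds it needs.

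Under the hypotheses stated in the abstract, Theorem 2.2 answers this for densities. Autonomous switching steers any smooth positive density to any other, on any horizon longer than the one needed for single states. The number of manifolds is bounded independently of the densities. When the value function is continuous, the loss against randomized controlled switching can also be made uniformly small.

This is a form of Brockett's controllability problem for the Liouville equation [6]. Earlier results include the following.

- Moser's theorem [19] treats full actuation. Khesin and Lee [15] extended it to bracket generating driftless systems; see also [8, 10]. These results use unbounded continuous controls.
- Agrachev and Caponigro [1] factor any diffeomorphism isotopic to the identity into flows of rescaled vector fields. Their number of factors depends on the diffeomorphism. Raginsky [20] examines the switching complexity of this construction and asks for more economical ones.
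- With drift, exact results are available for linear systems [9, 13, 20], and measurable optimal maps are constructed for classes of nonlinear systems in [2].
- Space-time barriers arise in transport with free end times [11]. Nearly optimal piecewise constant feedbacks for a point target are constructed in [3].

We know of no earlier bound on the number of switchings that is uniform in the densities for a general nonlinear system, with or without drift.

The main idea is to use the Hamiltonian discontinuity relation of [25] as a definition. We attach an artificial time varying cost to each switching and let the relation determine the switching times. A large quartic term in this cost forces the curvature condition of Ma, Trudinger and Wang [18]. Their second derivative estimate then gives smooth manifolds, however concentrated or oscillatory the densities are. Our bound on the number of manifolds is not explicit, and the derivatives of the manifolds do depend on the densities.

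Sections 2–6 treat, in order:

1. the design problem and the main theorem,
2. variations of multiple switching times,
3. prescribed discontinuities of the Hamiltonian,
4. the passage to arbitrary densities,
5. nearby densities and time varying impulsive jumps.

The longer proofs are in Appendices A–C.

## 2. Time Varying Switching Manifolds and the Design Problem

Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $n\ge2$. Smooth means $C^\infty$. Each mode $q\in Q$ has a smooth vector field $f_q$ and a smooth loss $l_q$, with $|f_q|,|l_q|\le C_0$. The set $Q$ may be infinite, so a mode may include a frozen value of a continuous control. We write $\hat f_q=f_q+\partial_t$.

A *schedule* is a function $q(t)$ that is constant on each of finitely many intervals. It drives $\dot x=f_{q(t)}(x)$. We allow consecutive modes in a sequence to coincide. Our hypotheses are the following.

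***A1***: At every $x$, the vectors $[f_{i_1},[\dots,[f_{i_k},f_q-f_{q'}]\dots]](x)$, with $k\ge0$ and all indices in $Q$, span $T_x\mathcal M$.

***A2***: Every state can be steered to every state by some schedule.

***A1*** is the strong accessibility condition of [23]. It implies ***A2*** if the modes preserve a common smooth volume [17]. Both hypotheses hold for two rotations of the sphere about different axes. They also hold for the modes $\pm X_i$ when the $X_i$ are bracket generating.

Let $\mathcal D$ be the set of smooth strictly positive probability densities on $\mathcal M$. Densities are pushed forward and pulled back as measures.

**Definition 2.1.** A *design* on $[0,T]$ with mode sequence $(q_0,\dots,q_L)$ consists of disjoint compact smooth hypersurfaces $\mathcal S_1,\dots,\mathcal S_L\subset\mathcal M\times(0,T)$. Setting $\mathcal S_0=\mathcal M\times\{0\}$ and $\mathcal S_{L+1}=\mathcal M\times\{T\}$, we require:

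- the hypersurfaces divide $\mathcal M\times[0,T]$ into layers $\Omega_0,\dots,\Omega_L$ with $\partial\Omega_j=\mathcal S_j\cup\mathcal S_{j+1}$;
- $\hat f_{q_j}$ points strictly into $\Omega_j$ on $\mathcal S_j$, and strictly out of it on $\mathcal S_{j+1}$.

The system uses mode $q_j$ in $\Omega_j$. Every trajectory therefore switches exactly $L$ times, and the *terminal map* $\Psi:x(0)\mapsto x(T)$ is a diffeomorphism. The design *steers* $\rho_0$ to $\rho_1$ if $\Psi_*\rho_0=\rho_1$. Its cost is
$$J=\int_{\mathcal M}\Big(\int_0^T l_{q(t)}(x(t))\,dt\Big)\rho_0(x(0))\,dx(0).$$
Designs are concatenated by inserting a slice $\{t=\text{const}\}$ as a switching manifold. A design for the reversed fields $-f_q$, read backwards in time, is a design for the $f_q$ with the inverse terminal map.

Let $v(T,x,y)$ be the infimum of $\int_0^Tl_{q(t)}(x(t))\,dt$ over schedules that steer $x$ to $y$ in time exactly $T$. Define $T_*$ as in the abstract. For a continuous function $\bar v$ on $\mathcal M\times\mathcal M$, put
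$$\mathcal K_{\bar v}(\rho_0,\rho_1)=\min_\pi\int\bar v\,d\pi ,$$
where $\pi$ ranges over the probability measures with marginals $\rho_0$ and $\rho_1$.

**Theorem 2.2.** *Assume **A1** and **A2**, and let $T>T_*$ and $\epsilon>0$. Let $\bar v$ be any continuous function such that*
$$\limsup_{(T',x',y')\to(T,x,y)}v(T',x',y')\le\bar v(x,y)\qquad\text{for all }x,y.\tag{2.1}$$
*Then there is a finite mode sequence $(q_0,\dots,q_L)$ with the following property. For all $\rho_0,\rho_1\in\mathcal D$, some design on $[0,T]$ with this sequence satisfies*
$$\Psi_*\rho_0=\rho_1,\qquad J\le\mathcal K_{\bar v}(\rho_0,\rho_1)+\epsilon .$$

The proof is completed in Section 5. The constant $\bar v=C_0T$ always satisfies (2.1), so exact steering needs no assumption on $v$.

If $v$ is continuous at the points of $\{T\}\times\mathcal M\times\mathcal M$, we may take $\bar v=v(T,\cdot,\cdot)$. Any randomized choice of schedules that carries $\rho_0$ to $\rho_1$ costs at least $\mathcal K_{\bar v}(\rho_0,\rho_1)$, because the law of $(x(0),x(T))$ is an admissible $\pi$. In that case one mode sequence is $\epsilon$-optimal for all pairs of densities.

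**Proposition 2.3.** *Assume **A1** and **A2**.*

1. *$T_*$ is finite, and all pairs of states can be joined in any time $T>T_*$.*
2. *If $T<T_*$, some pair in $\mathcal D$ is joined by no design on $[0,T]$.*
3. *A mode sequence that serves all pairs in $\mathcal D$ on a given horizon has $L\ge n$.*

*Proof.* See Appendix A. ∎

Hypothesis ***A1*** cannot be dropped. The modes $\partial_1,\partial_2$ on the two-torus satisfy ***A2***, but they conserve $x_1+x_2-t$.

## 3. Multiple Switchings and Their Variations

Fix a nominal schedule on $[0,h]$ with modes $q_0,\dots,q_N$ and switching times $\bar t_j$. Choose intermediate times
$$0=s_0<\bar t_1<s_1<\dots<\bar t_N<s_N=h ,$$
and let $\mathcal O$ be the box of shifts $\tau\in\mathbb R^N$ for which $t_j=\bar t_j+\tau_j\in(s_{j-1},s_j)$.

Let $G(\tau,x)$ be the state reached from $x$ at time $h$ with shifts $\tau$. Put $Z(\tau,\cdot)=G(\tau,\cdot)^{-1}$, and call $P=G(0,\cdot)$ the *nominal map*. The variation of the terminal state $y=G(\tau,x)$ with respect to the $j$th switching time is
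$$Y_j(\tau,y)=\partial_{\tau_j}G(\tau,x)=T\Phi^{(h,t_j)}\,(f_{q_{j-1}}-f_{q_j})(x(t_j)),\tag{3.1}$$
where $T\Phi^{(h,t_j)}$ is the tangent map of the flow from $t_j$ to $h$. Compare [25, Lemma 5.1].

Now let the shifts be a smooth function $\tau:\mathcal M\to\mathcal O$ of the terminal state. Denote by $x_j(y)$ the state at time $s_j$ of the trajectory that has shifts $\tau(y)$ and ends at $y$.

**Lemma 3.1.** *If $x_0,\dots,x_N$ are local diffeomorphisms, these trajectories are the trajectories of a design with modes $q_0,\dots,q_N$. Its terminal map is $x_0^{-1}$.*

*Proof.* Scaling $\tau$ to zero gives a homotopy from $x_j$ to a diffeomorphism. So $x_j$ is a covering that induces an isomorphism of fundamental groups, and is therefore a diffeomorphism.

Let $\mathcal S_j\subset\mathcal M\times(s_{j-1},s_j)$ be the set of $j$th switching points $(x(t_j),t_j)$. If the integral curves of $\hat f_{q_{j-1}}$ are labelled by their states at time $s_{j-1}$, then $\mathcal S_j$ is the graph of $\bar t_j+\tau_j\circ x_{j-1}^{-1}$. If those of $\hat f_{q_j}$ are labelled by their states at time $s_j$, it is the graph of $\bar t_j+\tau_j\circ x_j^{-1}$. Hence $\mathcal S_j$ is smooth and separates its time slab. Both fields cross it transversally from the earlier side to the later side. ∎

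**Definition 3.2.** The schedule is *rich* if, for all $y$ and all nonzero $\eta,\eta'\in T_y^*\mathcal M$, there is a $j$ with
$$\langle\eta,Y_j(0,y)\rangle\,\langle\eta',Y_j(0,y)\rangle\ne0 .$$

This says that the variations do not lie in a union of two hyperplanes, which is the complement property of phase retrieval [4]. In particular they span $T_y\mathcal M$. The next lemma is in the spirit of Sontag's universal nonsingular controls [22].

**Lemma 3.3.** *Under **A1**, there is a rich schedule on $[0,h]$ for every $h>0$.*

*Proof.* See Appendix A. ∎

## 4. Prescribed Discontinuities of the Hamiltonian

Throughout this section the nominal schedule is rich. Consider an auxiliary problem with terminal cost $\psi$ and switching costs $c(\tau_j)$, where
$$c(s)=\tfrac12s^2-\tfrac\kappa4s^4 .$$
If the accumulated cost is adjoined to the state, each switching becomes a time varying impulsive jump. With zero manifold multiplier, the relations of [25, Theorem 3.1] say that the adjoint is continuous and that
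$$H_{q_{j-1}}=H_{q_j}-c'(\tau_j),\qquad H_q=\langle p(t),f_q\rangle .$$
In terms of the terminal state $y$ and the terminal adjoint $p\in T_y^*\mathcal M$, this is
$$E_j(\tau,y,p):=\tau_j-\kappa\tau_j^3+\langle p,Y_j(\tau,y)\rangle=0,\qquad j=1,\dots,N.\tag{4.1}$$
We use (4.1) only as a definition, so the proofs do not rely on the HMP.

Since $E_\tau=I$ at $\tau=0$, $p=0$, there is for small $p$ a smooth solution $\tau=\Theta(y,p)$ with $\Theta(y,0)=0$. Put
$$X(y,p)=P\big(Z(\Theta(y,p),y)\big),\qquad\text{so that }X(y,0)=y .$$
Let $X_p$ be the fibre derivative of $X$. Let $X_y$ be its horizontal derivative for the Levi-Civita connection.

**Lemma 4.1.** *There are $\kappa,r>0$ such that the following hold for $|p|\le r$. The solution $\Theta$ lies in $\mathcal O$, and $E_\tau$ and $X_p$ are invertible. The bilinear form $W=X_p^{-1}X_y$ on $T_y\mathcal M$ is symmetric, $W(y,0)$ is positive definite, and*
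$$\partial_p^2W(y,p)[\eta,\eta](\xi,\xi)\le-|\eta|^2|\xi|^2\qquad\text{for all }\eta,\xi.\tag{4.2}$$

*Proof.* Write $Y_j=Y_j(0,y)$. We have $\Theta_j=-\langle p,Y_j\rangle+O(|p|^2)$ and $\partial_{\tau_j}(P\circ Z)(0,y)=-Y_j$. Hence at $p=0$
$$X_y=I,\qquad X_p=\Gamma:=\sum_jY_j\otimes Y_j>0,\qquad W=\Gamma^{-1}.$$

On a level set of $X$ the initial state is fixed. There the canonical one form of $T^*\mathcal M$ equals
$$\sum_j\langle p,Y_j(\Theta,y)\rangle\,d\Theta_j=-d\sum_jc(\Theta_j).$$
The level set is therefore isotropic. Its tangent space is the graph of $-W$, so $W$ is symmetric.

To prove (4.2), indicate the dependence on $\kappa$ by a superscript. From (4.1),
$$\Theta_j^\kappa-\Theta_j^0=-\kappa\langle p,Y_j\rangle^3+O(|p|^4).$$
In local coordinates it follows that
$$X^\kappa-X^0=\kappa\sum_j\langle p,Y_j\rangle^3Y_j+O(|p|^4).$$
The remainders are smooth, so we may differentiate:
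$$X^\kappa_y-X^0_y=O(|p|^3),\qquad X_p^\kappa-X_p^0=3\kappa\sum_j\langle p,Y_j\rangle^2\,Y_j\otimes Y_j+O(|p|^3).$$
Inserting these in $W=X_p^{-1}X_y$ gives, at $p=0$,
$$\partial_p^2W^\kappa[\eta,\eta](\xi,\xi)=\partial_p^2W^0[\eta,\eta](\xi,\xi)-6\kappa\sum_j\langle\eta,Y_j\rangle^2\langle\Gamma^{-1}\xi,Y_j\rangle^2 .$$
The first term on the right does not depend on $\kappa$. By richness and compactness, the sum is at least a positive multiple of $|\eta|^2|\xi|^2$. Choose $\kappa$ so that the right side is at most $-2|\eta|^2|\xi|^2$, and then choose $r$ small. ∎

Inequality (4.2) is the strict condition of [18], without the usual restriction $\langle\eta,\xi\rangle=0$. Call $\psi\in C^2(\mathcal M)$ *admissible* if
$$|d\psi|<r,\qquad w:=\nabla^2\psi+W(y,d\psi)>0\qquad\text{on }\mathcal M .$$
The map $R_\psi(y)=X(y,d\psi(y))$ has derivative $X_pw$ and is homotopic to the identity. It is thus a diffeomorphism when $\psi$ is admissible. The next lemma shows that admissibility also gives transversality at every intermediate switching.

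**Lemma 4.2.** *For each smooth admissible $\psi$ there is a design with modes $q_0,\dots,q_N$ and terminal map $R_\psi^{-1}\circ P$.*

*Proof.* Take $\tau(y)=\Theta(y,d\psi(y))$, so that $x_0=P^{-1}\circ R_\psi$. By Lemma 3.1 it suffices to show that every $Dx_j$ is injective. Put
$$F(\tau,x)=\psi(G(\tau,x))+\sum_jc(\tau_j).$$
Then $F_\tau(\tau,x)=E(\tau,y,d\psi(y))$ with $y=G(\tau,x)$. Differentiate the identities $E(\tau(y),y,d\psi(y))=0$ and $G(\tau(y),x_0(y))=y$. At $(\tau(y),x_0(y))$ this gives
$$F_{\tau\tau}=E_\tau\,(I-D\tau\,G_\tau),\qquad G_x\,Dx_0=I-G_\tau\,D\tau .$$
Since $\det(I-AB)=\det(I-BA)$, the matrix $F_{\tau\tau}$ is nonsingular whenever $w(y)$ is.

This symmetric matrix depends only on the jet $(p,S)=(d\psi(y),\nabla^2\psi(y))$, and it does so continuously. The set of jets with $|p|<r$ and $S+W(y,p)>0$ is convex by (4.2). It contains $(0,0)$, where $F_{\tau\tau}=I$. Hence $F_{\tau\tau}$ is positive definite on the whole set.

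Fix $j<N$ and let $\tau'=(\tau_{j+1},\dots,\tau_N)$. Let $G'(\tau',\cdot)$ be the flow from $s_j$ to $h$, and put
$$F'(\tau',x)=\psi(G'(\tau',x))+\sum_{i>j}c(\tau_i).$$
Then $F'_{\tau'}(\tau'(y),x_j(y))=0$. The Hessian $F'_{\tau'\tau'}$ is a principal submatrix of $F_{\tau\tau}$, so it is invertible. If $Dx_j\,\xi=0$, differentiation gives $D\tau'\,\xi=0$. The identity $y=G'(\tau'(y),x_j(y))$ then gives $\xi=0$. Finally, $x_N$ is the identity. ∎

Let $\rho\in\mathcal D$ and $\sigma=P_*\rho$. The design of Lemma 4.2 steers $\rho$ to
$$\mathrm{MA}[\psi]:=R_\psi^*\sigma=\sigma(X(y,d\psi))\,|\det X_p(y,d\psi)|\,\det w .\tag{4.3}$$

**Theorem 4.3.** *For each rich schedule there is a $\delta>0$ with the following property. For every $\rho\in\mathcal D$, with $\sigma=P_*\rho$, the equation*
$$\mathrm{MA}[\psi]=b+k\psi\tag{4.4}$$
*has a smooth admissible solution in each of these cases.*

- *(a) $k=0$, $b\in\mathcal D$, and $b=\sigma$ outside a closed ball of radius $\delta$.*
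- *(b) $b$ and $k$ are smooth, $0<b<\sigma$, $k\ge0$, and $\int_{B(y,\delta)}k\ge\delta^{-2}$ for every $y$. In this case $\psi>0$.*

*In particular, a design with the nominal mode sequence steers $\rho$ to $b+k\psi$.*

*Proof.* See Appendix B. ∎

The essential point is that $\delta$ does not depend on $\rho$, $b$ or $k$. Case (a) rearranges mass arbitrarily inside one small ball. Case (b) sweeps all mass above a prescribed background into the support of $k$. It is modelled on one step of the implicit scheme of [14], taken with a quadratic energy.

## 5. Extension to Arbitrary Densities

We gather the mass into finitely many small sets, carry it between these sets by one fixed design, and then reverse the gathering.

**Lemma 5.1.** *Assume **A1** and let $h>0$. There are a mode sequence and disjoint nonempty open sets $V_1,\dots,V_K$ of diameter at most $h$ with the following property.*

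*Let $\rho\in\mathcal D$, and let $\beta>0$ be smooth with $\sup\beta$ sufficiently small, depending on $\rho$. Then there are $m_i\ge0$ with $\sum_im_i=1-\int\beta$ such that designs on $[0,h]$ with this sequence steer $\rho$ to every density*
$$\beta+\sum_i\gamma_i,\qquad 0\le\gamma_i\in C_c^\infty(V_i),\quad\int\gamma_i=m_i .$$

*Proof.* We first make the choices that do not involve $\rho$.

- Take a rich schedule of duration $h/2$, with nominal map $P_1$ and constant $\delta_1$ from Theorem 4.3.
- Choose distinct points $z_1,\dots,z_K$ that are $\delta_1/2$-dense in $\mathcal M$.
- Take a second rich schedule of duration $h/(2K)$, with nominal map $P$ and constant $\delta_2$.
- Choose disjoint balls $B_i$ about the $z_i$, of radius less than $\delta_1/2$. Make them so small that $P^i(B_i)$ lies in a ball of radius $\delta_2$ and $V_i:=P^K(B_i)$ has diameter at most $h$.
- Choose $0\le k\in C_c^\infty(\bigcup_iB_i)$ with $\int_{B_i}k\ge\delta_1^{-2}$ for each $i$.

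Every ball of radius $\delta_1$ contains some $B_i$. If $\beta$ is small, then $b=(P^{-K})_*\beta$ is smaller than $(P_1)_*\rho$. Theorem 4.3(b) therefore steers $\rho$ to $\rho^0=b+k\psi$. Set $m_i=\int_{B_i}k\psi$.

Given the $\gamma_i$, obtain $\rho^i$ from $\rho^{i-1}$ by replacing $k\psi|_{B_i}$ with $(P^{-K})_*\gamma_i$. Then $\rho^i\in\mathcal D$, and $P^i_*\rho^{i-1}=P^i_*\rho^i$ outside $P^i(B_i)$. By Theorem 4.3(a), the second mode sequence steers $P_*^{i-1}\rho^{i-1}$ to $P^i_*\rho^i$. After $K$ steps the density is $P^K_*\rho^K=\beta+\sum_i\gamma_i$.

The full mode sequence is the first sequence followed by $K$ copies of the second. ∎

**Lemma 5.2.** *Assume **A1** and **A2**, and let $T'>T_*$ and $\epsilon'>0$. Let $V_i\ni z_i$ and $V'_j\ni z'_j$ be finitely many open sets with marked points. There is a design on $[0,T']$, with terminal map $\Psi$, and there are nonempty open sets*
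$$V_{ij}\subset V_i\cap\Psi^{-1}(V_j')$$
*such that every trajectory starting in $V_{ij}$ costs less than $v(T',z_i,z_j')+\epsilon'$.*

*Proof.* For each pair $\alpha=(i,j)$, choose a schedule $q_\alpha(\cdot)$ from $z_i$ to $z_j'$ whose cost is below the stated bound. Let $\Phi^t_\alpha$ be its flow. The initial states in $V_i$ that this schedule takes into $V_j'$, at a cost below the bound, form a nonempty open set.

Choose points $x_\alpha$ in these sets, one after another, so that no two of the trajectories $\Phi^t_\alpha(x_\alpha)$ meet at the same time. This is possible because the excluded points lie on finitely many Lipschitz curves $t\mapsto(\Phi^t_\alpha)^{-1}\Phi^t_{\alpha'}(x_{\alpha'})$. These curves have measure zero, since $n\ge2$.

Number the modes that occur as $1,\dots,d$. Divide $[0,T']$ into intervals so short that, on each of them, all $q_\alpha$ are constant and the arcs of the chosen trajectories are disjoint. On each interval choose smooth weights $\lambda_q(x)\ge0$ with $\sum_q\lambda_q=1$ and with $\lambda_{q_\alpha}=1$ near the arc $\alpha$.

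The field $\sum_q\lambda_qf_q$, with loss $\sum_q\lambda_ql_q$, has the chosen trajectories and costs. The requirements on endpoints and costs are open conditions, so we may perturb the weights to be strictly positive.

Subdivide further into steps $[s,s+\Delta]$. In each step use the modes $1,\dots,d$ in order, switching on the graphs
$$t=s+\Delta\,(\lambda_1+\dots+\lambda_q)(x),\qquad q=1,\dots,d-1 .$$
These graphs are disjoint. For small $\Delta$ all the fields $\hat f_1,\dots,\hat f_d$ cross them upwards, so we obtain a design.

A trajectory that begins a step at $x$ spends time $\Delta\lambda_q(x)+O(\Delta^2)$ in mode $q$. The error of one step, in state and in cost, is thus $O(\Delta^2)$. By Gronwall's inequality the total error is $O(\Delta)$. For small $\Delta$, small neighbourhoods of the $x_\alpha$ serve as the $V_{ij}$. ∎

*Proof of Theorem 2.2.* By (2.1) and compactness, all sufficiently small $h\in(0,1)$ satisfy
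$$T-2h>T_*,\qquad v(T-2h,\cdot,\cdot)\le\bar v+\epsilon/4 .$$
Apply Lemma 5.1 to the system, obtaining sets $V_i$. Apply it also to the reversed system, which satisfies ***A1***, obtaining sets $V_j'$. Mark points $z_i\in V_i$ and $z'_j\in V_j'$. Apply Lemma 5.2 with $T'=T-2h$ and $\epsilon'=\epsilon/4$, obtaining $\Psi$ and the sets $V_{ij}$. Fix probability densities $\gamma_{ij}\in C_c^\infty(V_{ij})$.

The required mode sequence consists of the gathering sequence, the sequence of Lemma 5.2, and the gathering sequence of the reversed system read backwards. None of these depends on a density.

Now let $\rho_0,\rho_1\in\mathcal D$. Take a constant $\beta>0$ with $\int\beta\le h$. Make it so small that Lemma 5.1 applies to $(\rho_0,\beta)$, and, for the reversed system, to $(\rho_1,\Psi_*\beta)$. We obtain masses $m_i$ and $m_j'$ with the same sum $m=1-\int\beta$.

Among nonnegative matrices with these row and column sums, let $(m_{ij})$ minimize $\sum m_{ij}\bar v(z_i,z_j')$. Put
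$$\rho^-=\beta+\sum_{i,j}m_{ij}\gamma_{ij},\qquad\rho^+=\Psi_*\rho^-=\Psi_*\beta+\sum_{i,j}m_{ij}\Psi_*\gamma_{ij}.$$
Grouping the first sum by $i$, we see that Lemma 5.1 steers $\rho_0$ to $\rho^-$. Grouping the second by $j$, we see that the reversed system steers $\rho_1$ to $\rho^+$. The concatenated design therefore steers $\rho_0$ to $\rho_1$.

Its cost satisfies
$$J\le2C_0h+C_0Th+m\,\mathcal K_{\bar v}(\nu,\nu')+\epsilon/2,$$
where $\nu=m^{-1}\sum_im_i\delta_{z_i}$ and $\nu'=m^{-1}\sum_jm'_j\delta_{z'_j}$. States move at most $C_0h$ in time $h$. The 1-Wasserstein distances from $\nu$ to $\rho_0$ and from $\nu'$ to $\rho_1$ are thus at most $(C_0+1+\operatorname{diam}\mathcal M)h$.

The function $\mathcal K_{\bar v}$ is continuous on the compact space of pairs of probability measures, so it is bounded and uniformly continuous. Also $1-h\le m\le1$. Hence $J\le\mathcal K_{\bar v}(\rho_0,\rho_1)+\epsilon$ once $h$ is below a threshold that does not depend on the densities. ∎

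## 6. Nearby Densities and Time Varying Impulsive Jumps

The lower bound $L\ge n$ comes from concentrated densities. Near a given density the dimension plays no role. The following theorem does not use ***A1*** or ***A2***.

**Theorem 6.1.** *Consider a nominal schedule with $N\ge2$ switchings. Suppose the fields $Y_1(0,\cdot),\dots,Y_N(0,\cdot)$ and their iterated brackets span every tangent space. Then for each $\rho\in\mathcal D$, designs with the nominal mode sequence steer $\rho$ to every density in a $C^\infty$ neighbourhood of $P_*\rho$ in $\mathcal D$.*

*Proof.* See Appendix C. ∎

For example, let the three successive modes be $X_1,0,X_2$. Then $Y_1,Y_2$ are the images of $X_1,-X_2$ under one diffeomorphism. The hypothesis therefore holds for a generic pair $X_1,X_2$, in any dimension [16]. Each trajectory has only two adjustable parameters, yet the density can be changed in every direction.

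**Remark 6.2.** Suppose that at the $j$th switching the state jumps by a diffeomorphism $\zeta_j(\cdot,t_j)$ depending smoothly on time. Then (3.1) becomes
$$Y_j=T\Phi^{(h,t_j)}\big(T\zeta_jf_{q_{j-1}}+D_t\zeta_j-f_{q_j}\big),$$
where the flow now includes the later jumps.

Theorems 4.3 and 6.1 remain true under their stated hypotheses on the $Y_j$. Their proofs use only that $G(\tau,\cdot)$ is a composition of diffeomorphisms, the $j$th of which depends on $\tau_j$ alone. A design now means that $\mathcal S_j$ is active only for the $j$th switching, and is met exactly once, transversally. We do not claim Theorem 2.2 for systems with jumps.

## Appendix A. Proofs of Lemma 3.3 and Proposition 2.3

*Proof of Lemma 3.3.* Let $F_q$ be the lift of $f_q$ to $T^*\mathcal M\oplus T^*\mathcal M$ that moves both covectors by the adjoint equation. For $z=(x,p,p')$ define
$$\phi_{qq'}(z)=\langle p,f_q-f_{q'}\rangle\,\langle p',f_q-f_{q'}\rangle .$$
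Let $\mathcal C=\{|p|=|p'|=1\}$. By (3.1), we need one schedule such that each lifted trajectory starting in $\mathcal C$ has $\phi_{q_{j-1}q_j}\ne0$ at some switching $j$. For a word $I=(i_1,\dots,i_k)$ write $F_I=F_{i_1}\cdots F_{i_k}$.

*Step 1: at each $z\in\mathcal C$ some $F_I\phi_{qq'}$ is nonzero.* We have $F_i\langle p,V\rangle=\langle p,[f_i,V]\rangle$ for every vector field $V$. Declare $q\sim q'$ if $F_I\langle p,f_q-f_{q'}\rangle$ vanishes at $z$ for all $I$. By ***A1***, this equivalence relation has at least two classes. The same is true of the relation $\sim'$ defined by $p'$.

Some pair is inequivalent for both relations. Indeed, take $q\not\sim q'$. If $q\sim'q'$, take $q''\not\sim'q$. Then one of $(q,q'')$ and $(q',q'')$ has the required property.

For such a pair, choose words $I$ and $I'$ that give nonzero derivatives of the two factors of $\phi_{qq'}$. Compose the flows along the concatenated word, with an independent time for each letter. Both factors have nonzero Taylor series in these times, and so does their product. Each coefficient of the product is a multiple of some $F_{I''}\phi_{qq'}(z)$. This proves the claim.

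By compactness there are a finite set $Q_0\subset Q$, an integer $k$ and a constant $c_0>0$ such that
$$\max|F_I\phi_{qq'}(z)|\ge c_0\qquad\text{on }\mathcal C.\tag{A.1}$$
Here the maximum is over $q,q'\in Q_0$ and words $I$ in $Q_0$ of length at most $k$.

*Step 2: choice of the sequence.* Let $\mathcal A$ be the algebra of noncommutative polynomials in symbols $e_q$, $q\in Q_0$, modulo terms of degree greater than $k$. To modes $q_0,q_1,\dots$ with positive durations $\theta_0,\theta_1,\dots$ associate
$$\Sigma_j=\exp(\theta_0e_{q_0})\cdots\exp(\theta_{j-1}e_{q_{j-1}})=\sum_{|I|\le k}\Sigma_j^Ie_I .$$
We can arrange that, for each ordered pair $q\ne q'$ in $Q_0$, the elements $\Sigma_j$ with $(q_{j-1},q_j)=(q,q')$ span $\mathcal A$.

To see this, consider the products $\exp(t_1e_{i_1})\cdots\exp(t_me_{i_m})\exp(te_q)$ with positive times. A linear functional that vanishes on them vanishes for all real times, because the dependence is polynomial. Differentiating at zero shows that it vanishes on every monomial. So these products span $\mathcal A$, and they still do after left multiplication by an invertible element.

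If the span obtained so far for $(q,q')$ is proper, we can therefore enlarge it by appending such a product, followed by the mode $q'$. Since $\mathcal A$ has finite dimension, the process ends.

*Step 3: scaling.* Use the durations $\varepsilon\theta_j$, and let $z_j$ be the lifted state at the $j$th switching. Taylor's formula gives, uniformly in $z\in\mathcal C$,
$$\phi_{qq'}(z_j)=\sum_{|I|\le k}\Sigma_j^I\,\varepsilon^{|I|}F_I\phi_{qq'}(z)+O(\varepsilon^{k+1}).$$
Suppose that $\phi_{q_{j-1}q_j}(z_j)=0$ for all $j$. By Step 2, $\varepsilon^{|I|}F_I\phi_{qq'}(z)=O(\varepsilon^{k+1})$ for all $q,q'\in Q_0$ and $|I|\le k$. For small $\varepsilon$ this contradicts (A.1). Take $\varepsilon$ also so small that the total duration is less than $h$, and prolong the last mode to time $h$. ∎

*Proof of Proposition 2.3.* For a rich schedule, $\tau\mapsto G(\tau,x)$ and $\tau\mapsto Z(\tau,x)$ are submersions at $0$. So for every $h>0$, the set reached from $x$ in time exactly $h$ has nonempty interior. So does the set steered to $x$ in time exactly $h$.

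(1) Fix $x_0$, and let $O$ be a nonempty open set of states that are steered to $x_0$ in time $1$. By ***A2*** and compactness, all states can be steered into $O$, and hence to $x_0$, in bounded time. By time reversal, all states can be reached from $x_0$ in bounded time.

Steering $x_0$ into $O$ and varying the last duration shows that the return times to $x_0$ contain an interval. They are closed under addition, so they contain a half line. Hence $T_*<\infty$. If all pairs can be joined in one time, they can be joined in any longer time by first running an arbitrary mode.

(2) Suppose that all pairs in $\mathcal D$ are joined by designs on $[0,T]$. Given nonempty open sets $O$ and $O'$, choose $\rho_0$ and $\rho_1$ giving them, respectively, mass greater than $1/2$. Then some trajectory joins $O$ to $O'$ in time $T$.

Now take $O$ inside the set reached from $x$ in time $h$, and $O'$ inside the set steered to $y$ in time $h$. This joins $x$ to $y$ in time $T+2h$. Since $x$, $y$ and $h$ are arbitrary, $T\ge T_*$.

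(3) The pairs of states joined by a fixed mode sequence form the image of $\mathcal M\times\{0\le t_1\le\dots\le t_L\le T\}$ under a smooth map. If $L<n$, this compact set has measure zero in $\mathcal M\times\mathcal M$. It then misses some open product $O\times O'$, and the densities used in (2) cannot be joined. ∎

## Appendix B. Proof of Theorem 4.3

Choose $\Lambda>0$ with $W(y,p)(\xi,\xi)\le\Lambda|\xi|^2$ for $|p|\le r$. Then choose $\delta>0$ with
$$2\Lambda(1+2\Lambda)\delta^2\le r^2/4 .\tag{B.1}$$
We apply the method of continuity to
$$\mathrm{MA}[\psi]=b_s+k\psi,\qquad b_s=(1-s)\sigma+sb,\qquad0\le s\le1.\tag{B.2}$$
In case (a) we add the normalization $\int\psi=0$. At $s=0$, the function $\psi=0$ is an admissible solution. Every admissible $\psi$ satisfies $\int\mathrm{MA}[\psi]=1$, because $R_\psi$ is a diffeomorphism.

In Steps 1–4, $\psi$ is a smooth admissible solution for some $s>0$.

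*Step 1: semiconvexity.* Admissibility gives $\nabla^2\psi(\xi,\xi)\ge-\Lambda|\xi|^2$. If $y_1$ is a maximum point of $\psi$, it follows that
$$\psi(y)\ge\max\psi-\tfrac12\Lambda\,d(y,y_1)^2 .\tag{B.3}$$
Following the geodesic from $y$ in the direction of $\nabla\psi(y)$, for a length $|d\psi(y)|/\Lambda$, gives
$$|d\psi|^2\le2\Lambda\,(\max\psi-\min\psi).\tag{B.4}$$

*Step 2: the oscillation in case (a).* Let $\bar B$ be the ball in the statement. Outside it, $\log\mathrm{MA}[\psi]-\log\mathrm{MA}[0]=0$. Since $W$ is concave in $p$, the function $t\psi$ is admissible for $0\le t\le1$. Integrating the derivative in $t$ gives a linear elliptic equation
$$a^{ij}\psi_{ij}+a^i\psi_i=0\qquad\text{on }\mathcal M\setminus\bar B,$$
with no term of order zero.

If the set of maximum points missed $\bar B$, the strong maximum principle would make it open and closed in $\mathcal M$. This is impossible because $\mathcal M$ is connected. The same argument applies to the minimum. Both extrema are thus attained in $\bar B$, and (B.3) gives
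$$\max\psi-\min\psi\le2\Lambda\delta^2 .$$

*Step 3: the oscillation in case (b).* At a minimum point, $d\psi=0$ and $\nabla^2\psi\ge0$, so $\mathrm{MA}[\psi]\ge\mathrm{MA}[0]=\sigma>b_s$. Hence $k\psi>0$ there, and $\psi>0$ on $\mathcal M$.

Integrating (B.2) gives $\int k\psi\le1$. By (B.3) and the hypothesis on $k$,
$$\big(\max\psi-\tfrac12\Lambda\delta^2\big)\,\delta^{-2}\le1 .$$

In both cases the oscillation is therefore at most $(1+2\Lambda)\delta^2$, and $\psi$ is bounded. By (B.1) and (B.4),
$$|d\psi|\le r/2 .\tag{B.5}$$

*Step 4: second derivatives.* This is the estimate of [18], in the simpler form that (4.2) allows. From now on, constants may depend on $\sigma$, $b$ and $k$, but not on $s$. The right side of (B.2) lies between two positive constants, so the equation takes the form
$$\log\det w=\mathcal B_s(y,\psi,d\psi).$$
The function $\mathcal B_s$ and its derivatives are bounded on the range in question.

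Apply the Laplacian. Concavity of $\log\det$ gives $w^{ij}\Delta w_{ij}\ge\Delta\mathcal B_s$, where $(w^{ij})=w^{-1}$. Commuting covariant derivatives in an orthonormal frame, we find
$$\Delta w_{ij}=(\Delta\psi)_{ij}+W_{ij,p_l}(\Delta\psi)_l+\sum_aW_{ij,p_lp_m}\psi_{la}\psi_{ma}+O(1+|\nabla^2\psi|),$$
$$\Delta\mathcal B_s=\mathcal B_{s,p_l}(\Delta\psi)_l+O(1+|\nabla^2\psi|^2).$$
At a maximum point of $\Delta\psi$, the gradient of $\Delta\psi$ vanishes and its Hessian is nonpositive. There (4.2) gives
$$\operatorname{tr}(w^{-1})\Big(|\nabla^2\psi|^2-C(1+|\nabla^2\psi|)\Big)\le C(1+|\nabla^2\psi|^2).$$
So at this point either $|\nabla^2\psi|$ or $\operatorname{tr}(w^{-1})$ is bounded. In the second case the eigenvalues of $w$ are bounded below. Since $\det w$ is bounded above, they are bounded above too.

Thus $\Delta\psi\le C$ on $\mathcal M$. Together with $w>0$ and the lower bound on $\det w$, this gives
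$$C^{-1}|\xi|^2\le w(\xi,\xi)\le C|\xi|^2 .\tag{B.6}$$

*Step 5: closedness.* In a chart the equation reads $\log\det(D^2\psi+A(y))=B(y)$. By (B.5) and (B.6), the functions $A$ and $B$ have bounded Lipschitz norms. The argument of $\log\det$ stays in a fixed compact convex set of positive matrices. From this set, $\log\det$ extends to a concave uniformly elliptic operator, namely the infimum of its tangent planes.

Solutions of concave uniformly elliptic equations with Hölder dependence on $y$ satisfy interior $C^{2,\alpha}$ estimates for some $\alpha>0$ [7, Theorems 6.6 and 8.1]. Schauder estimates then bound all derivatives of $\psi$. Admissibility passes to the limit by (B.5) and (B.6). Hence the set of $s$ for which (B.2) has a smooth admissible solution is closed.

*Step 6: openness.* A variation $\varphi$ of $\psi$ changes $R_\psi$ by $X_p\,d\varphi=DR_\psi\,(w^{-1}d\varphi)$. By (4.3), the linearization of (B.2) is
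$$\varphi\mapsto\operatorname{div}\big(\mathrm{MA}[\psi]\,w^{-1}d\varphi\big)-k\varphi .$$
In case (b) this is an isomorphism from $C^{2,\alpha}$ onto $C^\alpha$, since $k\ge0$ and $k\not\equiv0$. In case (a) it is an isomorphism between the subspaces of mean zero, and $\mathrm{MA}[\psi]-b_s$ always has mean zero.

The implicit function theorem and elliptic regularity show that the set of solvable $s$ is open. It therefore contains $s=1$. The last assertion of the theorem follows from Lemma 4.2. ∎

## Appendix C. Proof of Theorem 6.1

We use Hamilton's form of the Nash–Moser theorem [12, Part III, Theorem 1.1.3]. It states that a smooth tame map between tame spaces is locally surjective if its derivative has a smooth tame family of right inverses. The same tool is used in [1]. The algebraic construction of the right inverse below follows an idea of Gromov [27, §2.3.8].

For $\tau$ near $0$ in $C^\infty(\mathcal M,\mathbb R^N)$, all the maps $x_j$ are diffeomorphisms. By Lemma 3.1, a design steers $\rho$ to
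$$\mathcal F(\tau)=x_0^*\rho,\qquad x_0(y)=Z(\tau(y),y).$$
The map $\mathcal F-P_*\rho$ is a nonlinear differential operator, so it is smooth and tame. It takes values in the tame space of smooth functions of mean zero.

Write $Y^*u=-\operatorname{div}(uY)$ for the formal adjoint of a vector field $Y$. Then
$$D\mathcal F(\tau)a=\sum_j(Y_j^\tau)^*\big(\mathcal F(\tau)\,a_j\big),\qquad Y_j^\tau=-(Dx_0)^{-1}\partial_{\tau_j}Z .$$
At $\tau=0$ we have $Y_j^\tau=Y_j(0,\cdot)$. Hence a fixed finite list of iterated brackets $Y_I^\tau$ spans every tangent space for all $\tau$ near $0$.

Given $g$ of mean zero, put $V=-\nabla\Delta^{-1}g$ and
$$u_I=\Big\langle\Big(\sum_{I'}Y^\tau_{I'}\otimes Y^\tau_{I'}\Big)^{-1}V,\;Y_I^\tau\Big\rangle .$$
Then $V=\sum_Iu_IY_I^\tau$, so $g=\sum_I(Y_I^\tau)^*u_I$.

Each bracket is a noncommutative polynomial without constant term in the operators $Y_j^\tau$. Its adjoint is a polynomial of the same kind in the $(Y_j^\tau)^*$. Collecting terms by their leftmost factor gives
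$$g=\sum_j(Y_j^\tau)^*A_j ,$$
where each $A_j$ is a differential expression in $\tau$ and $V$ that is linear in $V$.

Thus $a_j=A_j/\mathcal F(\tau)$ defines a right inverse of $D\mathcal F(\tau)$. It is composed of differential operators and the fixed Green operator $\Delta^{-1}$, so it is smooth and tame. Hamilton's theorem completes the proof. ∎
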